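\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\A}{\mathcal{A}_\ell}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Level repulsion in real Anderson models with smooth unbounded disorder:\\
the sharp GOE bound, and an exact overlap sum rule for sparse eigenstates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $H=H_0+\diag(h_1,\dots,h_N)$, where $H_0$ is an arbitrary real symmetric matrix and the $h_x$ are independent, with a fixed strictly positive density of finite Fisher information, for instance a Gaussian. Let $p(s)$ be the probability that a window of $s$ mean level spacings contains two levels, in any subsequential limit $N\to\infty$ at an energy where the density of states is positive. We prove that $\liminf_{s\to0}p(s)/s^3\geq\pi^2/36$, which is the value for the Gaussian Orthogonal Ensemble (GOE). So none of these models repels its levels more strongly than the GOE, whether it is localized, delocalized or critical. We also prove that $p(s)$ is of order $s^3/(s+\overline\Omega(s))$, where $\overline\Omega(s)$ is the mean of an explicit overlap between the two eigenstates. If in addition the levels repel, the eigenstates are sparse and the level density is self-averaging, as is expected at Anderson transitions, we obtain the exact sum rule $p(s)\overline\Omega(s)\sim\pi s^3/6$. A non-vanishing overlap then fixes the slope of the spacing distribution, and the repulsion exponent is $\beta=1$. For the critical Gaussian power-law banded ensemble we prove $\beta=1$ for every bandwidth, at energies of positive density.
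\end{abstract}

\maketitle

\section{Introduction}

The simplest signature of the interaction between the energy levels of a disordered system is the behavior
\begin{equation}
P(s)\propto s^{\beta}\qquad(s\to0)
\end{equation}
of the distribution of the spacing between consecutive levels, measured in units of its mean. For the GOE one has \cite{mehta}
\begin{equation}
P^{GOE}(s)\simeq\frac{\pi^2}{6}\,s ,
\end{equation}
while independent levels give $\beta=0$.

For Anderson models, Poisson statistics is a theorem in the localized regime \cite{molchanov,minami}. GOE statistics is a theorem for mean-field hopping \cite{lsy}. It has recently been obtained for weak disorder on random regular graphs \cite{openai}, and on tori of dimension at least three when the disorder vanishes with the size \cite{yangyin}. All these proofs need detailed control of the Green function. No such control is available at a mobility edge. To our knowledge, the general information on nearby levels then consists of the estimates of Wegner and Minami and their extensions \cite{wegner,minami,cgk}. These are upper bounds of Poisson order, and they do not detect repulsion.

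In the physics literature, linear repulsion at the transition was found numerically in three dimensions \cite{shklovskii}, and by perturbation theory for critical banded matrices \cite{mirlinevers}. Fyodorov and Mirlin \cite{fm} explained its survival by the strong overlap between sparse eigenstates of nearby energies. Building on \cite{chalker,serbyn}, Monthus \cite{monthus} looked for a quantitative relation between repulsion and overlap. Treating the coefficients of a Dyson Brownian motion as constants, she obtained
\begin{equation}
\beta=\frac{2Y_{n,n+1}}{Y_{n,n}-Y_{n,n+1}},\qquad Y_{nm}=\sum_x\phi_n(x)^2\phi_m(x)^2,
\label{monthusformula}
\end{equation}
where the $\phi_n$ are the eigenstates. In this picture $\beta$ lies between the Poisson and GOE values, and is fractional at criticality.

Our goal is to find the exact relation between repulsion and overlap. We allow any real hopping matrix, take smooth unbounded disorder of fixed strength, and work at any energy of positive density. We show that the GOE is extremal, for the prefactor $\pi^2/6$ as well as for the exponent. We also show that $\beta$ is determined by an overlap, though not through Eq.~(\ref{monthusformula}): any non-vanishing overlap forces $\beta=1$. For sparse eigenstates with a self-averaging level density, the product of this overlap and the slope of $P(s)$ is exactly $\pi$.

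Wegner averaged over one on-site energy and Minami over two. We average over three, which is the number of parameters needed to put a double eigenvalue of a real matrix at a given energy \cite{vnw}. The link between such crossings and linear repulsion at fixed $N$ is classical \cite{berry}. The difficulty is that $N\to\infty$ has to be taken first. For this we use stationary random Herglotz functions, in the spirit of Aizenman and Warzel \cite{aw}, and a quantum variance estimate related to that of Anantharaman and Sabri \cite{as}.

Section~\ref{sec_results} defines the models and states the results. Section~\ref{sec_three} treats the three-site average at finite size, and Section~\ref{sec_limit} treats it in the thermodynamic limit. The level repulsion is derived in Section~\ref{sec_repulsion}, and critical random matrices are treated in Section~\ref{sec_critical}. Section~\ref{sec_conclusion} lists what remains open. Two lemmas are proved in the appendices.

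\section{Models and results}
\label{sec_results}

\subsection{Disordered Hamiltonian}

Throughout the paper,
\begin{equation}
H=H_0+\sum_{x=1}^N h_x|x\rangle\langle x| ,
\label{H}
\end{equation}
with the following assumptions.
\begin{itemize}
\item For each $N$, $H_0$ is a real symmetric matrix. It is deterministic, or random and independent of the $h_x$.
\item The $h_x$ are independent, with a common density $\rho$ that does not depend on $N$. This density is strictly positive and absolutely continuous, and $\int(\rho')^2/\rho<\infty$.
\end{itemize}
Since $\sqrt\rho\in H^1(\R)$, the density vanishes at infinity and has a finite maximum $\rho_\infty$. The eigenvalues $E_n$ are almost surely simple, because the discriminant is a nonzero polynomial in the $h_x$. We take real normalized eigenvectors $\phi_n$.

\subsection{Rescaled energies}

Fix an energy $E$ and put $e_n=N(E_n-E)$. Let $\mathcal N(\ell)$ be the number of $e_n$ in $[-\ell/2,\ell/2]$, and let $\A$ be the event $\mathcal N(\ell)=2$. We use the generalized Minami estimate \cite[Theorem 2.3]{cgk}: for any $H_0$, the number $\mathcal N$ of $e_n$ in any interval of length $\ell$ satisfies
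\begin{equation}
\E\big[\mathcal N(\mathcal N-1)\cdots(\mathcal N-k+1)\big]\leq(\rho_\infty\ell)^k\qquad(k\geq1).
\label{minami}
\end{equation}

Adding $t/N$ to every $h_x$ translates the $e_n$ by $t$ and preserves the eigenvectors. The joint law of the $h_x$ has Fisher information of order $N$ under common translations, so this operation changes it by $O(|t|N^{-1/2})$ in total variation. We call this the {\it shift property}.

\subsection{The overlap matrix}

For two distinct eigenstates put $u_x=(\phi_n(x),\phi_m(x))\in\R^2$ and $D_{xy}=\det(u_x,u_y)$. Orthonormality gives $\sum_x|u_x|^2=\sum_{x,y}D_{xy}^2=2$. We define the overlap
\begin{equation}
\Omega_{nm}=\sum_{x_1,x_2,x_3}|D_{x_1x_2}D_{x_2x_3}D_{x_3x_1}| .
\label{omega}
\end{equation}
It depends only on the plane spanned by $\phi_n$ and $\phi_m$. It vanishes exactly when the $u_x$ lie on two lines. Since $\sum_xu_xu_x^T=1$, the two lines are then orthogonal. So $\Omega_{nm}=0$ means that the plane has an orthonormal basis with disjoint supports.

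Given weights $w_x\geq0$, let $\Omega^w_{nm}$ be the sum (\ref{omega}) with the extra factor $w_{x_1}w_{x_2}w_{x_3}$. The following bound is proved in Appendix~\ref{app_area}.

\begin{lemma}\label{lem_area}
One has $\Omega^w_{nm}\leq\frac{3}{4\pi}\big(\sum_xw_x|u_x|^2\big)^3$. In particular $\Omega_{nm}\leq6/\pi$.
\end{lemma}

On the event $\A$, the symbols $u_x$, $D_{xy}$ and $\Omega$ refer to the two levels in the window.

\subsection{Statement of the results}

The first result holds at finite size.

\begin{theorem}\label{thm_finite}
For every $N$ and every measurable $f\geq0$,
\begin{equation}
\E\sum_{n\neq m}\Omega_{nm}f(e_n,e_m)\leq3\pi\rho_\infty^3\iint f(e,e')\,|e-e'|\,de\,de' .
\end{equation}
\end{theorem}

By Eq.~(\ref{minami}) with $k=1$, the functions $\PP(\A)$ and $\E[\Omega1_{\A}]$ are Lipschitz in $\ell$, uniformly in $N$. Hence every sequence of sizes has a subsequence along which both converge for all $\ell$ and $\E\mathcal N(1)$ converges to some $\nu$. We call such a subsequence a {\it thermodynamic limit}. By Eq.~(\ref{minami}) and the shift property, the mean density of the $e_n$ then converges weakly to the constant $\nu$. When $\nu>0$ we set $s=\nu\ell$ and define
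\begin{equation}
p(s)=\lim_N\PP(\A),\qquad p(s)\,\overline\Omega(s)=\lim_N\E[\Omega1_{\A}] .
\end{equation}
The repulsion exponent is defined by $p(s)=s^{2+\beta+o(1)}$. The slope $\kappa$ is defined by $p(s)\simeq\kappa s^3/6$, which corresponds to $P(s)\simeq\kappa s$.

\begin{theorem}\label{thm_main}
In every thermodynamic limit with $\nu>0$,
\begin{equation}
\liminf_{s\to0}\frac{p(s)}{s^3}\geq\frac{\pi^2}{36}.
\label{goebound}
\end{equation}
Moreover there are constants $c,C>0$, depending on the limit, such that for all small $s$
\begin{equation}
\frac{c\,s^3}{s+\overline\Omega(s)}\leq p(s)\leq\frac{C\,s^3}{s+\overline\Omega(s)} .
\label{twosided}
\end{equation}
\end{theorem}

Thus $\beta\leq1$ and $\kappa\geq\pi^2/6$ whenever these numbers exist. If $\overline\Omega(s)=s^{\alpha+o(1)}$, then
\begin{equation}
\beta=\max(0,1-\alpha).
\end{equation}

\begin{theorem}\label{thm_sum}
Consider a thermodynamic limit with $\nu>0$ in which
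\begin{enumerate}
\item[(i)] the levels repel: $\liminf_{s\to0}p(s)/s^2=0$;
\item[(ii)] the eigenstates are sparse: $\lim_N N^{-1/2}\,\E\sum_{|e_n|\leq1}\sum_x|\phi_n(x)|=0$;
\item[(iii)] the density is self-averaging: $\lim_{\ell\to\infty}\limsup_N\E|\mathcal N(\ell)/\ell-\nu|=0$.
\end{enumerate}
Then
\begin{equation}
\lim_{s\to0}\frac{p(s)\,\overline\Omega(s)}{s^3}=\frac{\pi}{6}.
\label{sumrule}
\end{equation}
In particular, if $\overline\Omega(s)\to\overline\Omega_0>0$, then $\beta=1$ and $\kappa\,\overline\Omega_0=\pi$.
\end{theorem}

Condition (i) follows from $\beta>0$. Condition (ii) follows when the multifractal dimension of index $1/2$ is smaller than the dimension of space. Condition (iii) follows from a finite level compressibility. All three are expected at an Anderson transition.

\begin{theorem}\label{thm_critical}
Let $H$ be real symmetric, with independent Gaussian entries $H_{xy}$ for $x\leq y$. Suppose that the variances are at least $W^2$ on the diagonal and at least $b^2/N^2$ off the diagonal, for fixed $W,b>0$. In every thermodynamic limit with $\nu>0$, the ratio $p(s)/s^3$ and the overlap $\overline\Omega(s)$ stay between positive constants as $s\to0$. In particular $\beta=1$.
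\end{theorem}

This covers the critical power-law banded ensemble \cite{prbm} and the critical ultrametric ensemble \cite{ultra}, in their real versions and for every nonzero coupling. In these models the exponent is therefore not fractional, even in the strong multifractality regime.

\subsection{Sharpness and role of the assumptions}

The constant in Eq.~(\ref{goebound}) is attained within the class (\ref{H}). Take for $H_0$ a GOE matrix scaled to have norm of order $N^{-1/4}$. The local statistics are then those of the GOE \cite{lsy}, for which $p(s)\simeq\pi^2s^3/36$ \cite{mehta}.

The reality of $H_0$ is essential. For the Hermitian matrix with off-diagonal entries $i\pi g/[N\sin(\pi(x-y)/N)]$, $g>0$, all level spacings are at least $2\pi g/N$, whatever the diagonal \cite[Section IV]{bgs}. So there is no analogous bound in the unitary class. The disorder strength must also be kept fixed, since a chain with disorder of order $N^{-1/2}$ repels its levels faster than any power \cite{kvv}.

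Here is an informal check of Theorem~\ref{thm_sum}, not used below. When all entries of $H_0$ equal $1/N$, two close levels arise from three close $h_x$. The eigenstates span the plane orthogonal to $(1,1,1)$ on these three sites, so $\overline\Omega_0=2/\sqrt3$. The sum rule gives $\kappa=\pi\sqrt3/2$, which is the known slope for such rank-one perturbations \cite{singular}.

\section{Average over three on-site energies}
\label{sec_three}

\subsection{Reminder on self-energies}

For $z$ in the upper half-plane $\Cp$, let $G(z)=(H-E-z/N)^{-1}$. This matrix is symmetric and satisfies the Ward identity
\begin{equation}
\sum_y|G_{xy}(z)|^2=\frac{N}{\im z}\,\im G_{xx}(z).
\label{ward}
\end{equation}
For a set $S$ of sites, the Schur complement formula gives the $S\times S$ block of $G$ as
\begin{equation}
G_{SS}(z)=\big(h_S-F(z)\big)^{-1},\qquad F(z)=F_0+\frac zN+\sum_k\frac{c_kc_k^T}{\mu_k-z}.
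\label{schur}
\end{equation}
Here $h_S=\diag(h_x)_{x\in S}$, the $\mu_k$ are the rescaled levels of $H$ with $S$ removed, $F_0$ is real symmetric and $c_k\in\R^S$. The function $F$ does not depend on $h_S$.

For real $e\notin\{\mu_k\}$, let $V_e$ be the space of vectors that solve the eigenvalue equation at level $e$ on the sites outside $S$. The restriction $\phi\mapsto a=\phi|_S$ is an isomorphism from $V_e$ to $\R^S$, and $\phi$ is an eigenvector exactly when $(h_S-F(e))a=0$. For $\phi\in V_e$ and $\phi'\in V_{e'}$, the resolvent identity gives
\begin{equation}
\langle\phi,\phi'\rangle=N\,a^T\,\frac{F(e)-F(e')}{e-e'}\,a',
\label{scalar}
\end{equation}
with a derivative when $e=e'$.

For $S=\{x\}$ we write $\zeta_x(z)\in\Cp$ instead of $F(z)$, so that $G_{xx}=1/(h_x-\zeta_x)$. Averaging over $h_x$ alone gives
\begin{equation}
\E_{h_x}\im G_{xx}(z)=\pi\hat\rho(\zeta_x(z)),\qquad\hat\rho(\zeta)=\frac1\pi\int\frac{\im\zeta}{|h-\zeta|^2}\,\rho(h)\,dh\leq\rho_\infty .
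\label{average}
\end{equation}
The harmonic extension $\hat\rho$ is continuous on $\Cp\cup\R\cup\{\infty\}$, equals $\rho$ on $\R$, and vanishes only at $\infty$. Finally, for $x\neq y$ the ratio $G_{xy}/G_{yy}$ does not depend on $h_y$, and
\begin{equation}
G_{xx}=G^{(y)}_{xx}+G_{xy}^2/G_{yy},
\label{rankone}
\end{equation}
where $G^{(y)}$ is the resolvent with the site $y$ removed.

\subsection{Upper bound from a cubic curve}

Let $S$ consist of three sites, labeled $1,2,3$.

\begin{lemma}\label{lem_cubic}
Fix $H_0$ and the on-site energies outside $S$. For every measurable $f\geq0$,
\begin{equation}
N^3\int dh_1dh_2dh_3\sum_{n\neq m}|D_{12}D_{23}D_{31}|\,f(e_n,e_m)\leq3\pi\iint f(e,e')\,|e-e'|\,de\,de',
\end{equation}
where the sum runs over simple eigenvalues.
\end{lemma}

\begin{pf}
Consider the three-dimensional manifold of the triples $(h_S,n,m)$ for which $e=e_n$ and $e'=e_m$ are simple and $D_{12}D_{23}D_{31}\neq0$. Let $\phi,\phi'$ be the two eigenvectors and $a,a'$ their restrictions to $S$. First order perturbation theory gives
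\begin{equation}
de=N\sum_ja_j^2\,dh_j,\qquad de'=N\sum_j(a'_j)^2\,dh_j,\qquad(e-e')\langle\phi',d\phi\rangle=N\sum_ja_ja'_j\,dh_j .
\end{equation}
The determinant of this system is $N^3$ times the Vandermonde determinant
\begin{equation}
\det\big(a_j^2,\ (a'_j)^2,\ a_ja'_j\big)_{j=1,2,3}=\pm D_{12}D_{23}D_{31}.
\label{vandermonde}
\end{equation}
By the coarea formula, the left side of the lemma equals
\begin{equation}
\iint de\,de'\,f(e,e')\,|e-e'|\int_{\mathcal C(e,e')}|\langle\phi',d\phi\rangle| ,
\end{equation}
where $\mathcal C(e,e')$ is the curve on which the two levels are fixed. We may assume $e,e'\notin\{\mu_k\}$. It remains to bound the inner integral by $3\pi$.

Map $\mathcal C(e,e')$ to the projective plane of $V_e$ by the direction of $\phi$. We claim that this map is injective. The equations $h_ja_j=(F(e)a)_j$ determine $h_j$ when $a_j\neq0$, and at most one $a_j$ vanishes. Suppose that $a_1=0$ and that two points of the curve differ only by $t$ in $h_1$. Their eigenvectors $\phi',\tilde\phi'$ at level $e'$ satisfy $t\phi'(1)\tilde\phi'(1)=0$. Both components are nonzero because $D_{12}\neq0$, so $t=0$.

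The image lies in the zero set of the homogeneous cubic
\begin{equation}
Q(a)=\det\big[\diag(F(e)a)-\diag(a)F(e')\big],
\end{equation}
since on the curve $Q(a)=a_1a_2a_3\det(h_S-F(e'))=0$. For fixed $e$, the value $Q(1,1,1)$ vanishes for only finitely many $e'$, so we may assume $Q\not\equiv0$. Almost every projective line then meets the image in at most three points.

Give the projective plane the metric of the unit sphere of $V_e$. Crofton's formula \cite{santalo} states that the length of a curve is $\pi$ times its mean number of intersections with a uniformly random line. Hence $\int|\langle\phi',d\phi\rangle|\leq\int\|d\phi\|\leq3\pi$.
\end{pf}

Theorem~\ref{thm_finite} follows by bounding the three densities by $\rho_\infty$ and summing over the triples of sites. Together with Eq.~(\ref{minami}), it gives
\begin{equation}
\E[\Omega1_{\A}]\leq\tfrac\pi2(\rho_\infty\ell)^3,\qquad\PP(\A)\leq\tfrac12(\rho_\infty\ell)^2 .
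\end{equation}
This proves the upper bound in Eq.~(\ref{twosided}).

\subsection{Resampling three random sites}

From now on $\ell\leq1$, and $S=(x_1,x_2,x_3)$ is a uniformly random triple of distinct sites, independent of $H$ and still labeled $1,2,3$. We replace $h_1,h_2,h_3$ by integration variables $h'_1,h'_2,h'_3$ and define on $\R^3$ the measure
\begin{equation}
d\sigma=N^3\,1_{\A}\,|D_{12}D_{23}D_{31}|\,dh'_1dh'_2dh'_3,\qquad\sigma(\R^3)\leq\frac\pi2\ell^3 .
\label{sigma}
\end{equation}
The integrand is evaluated in the modified sample, and the bound comes from Lemma~\ref{lem_cubic}. For weights $w_x\geq0$ that may depend on the sample,
\begin{equation}
\E[\Omega^w1_{\A}]=\frac{(N-1)(N-2)}{N^2}\ \E\int\prod_{j=1}^3w_j\,\rho(h'_j)\,d\sigma,
\label{resample}
\end{equation}
where the $w_j$ are also evaluated in the modified sample.

\section{The thermodynamic limit seen from three random sites}
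\label{sec_limit}

\subsection{Stationary limit of the self-energies}

In the original sample, for $j\neq k$ in $S$ and integers $L\geq1$, define
\begin{equation}
\gamma_j=\im\zeta_j(i),\qquad d=\min_l|\mu_l|,\qquad g_{jk}=\frac{|F_{jk}(0)|}{\sqrt{\gamma_j\gamma_k}},\qquad r_{jk}(L)=\frac{|G_{jk}(iL)|^2}{\im G_{jj}(iL)\,\im G_{kk}(iL)} .
\end{equation}
Put $r(L)=\max_{j\neq k}r_{jk}(L)$. The number $g_{jk}$ is a dimensionless coupling between two sites.

The functions $\omega_j=(\zeta_j-i)/(\zeta_j+i)$ are holomorphic and bounded by one, so they lie in a compact family. Any limit point of $\zeta_j$ is either a holomorphic map into $\Cp$ or a constant in $\R\cup\{\infty\}$. Allowing infinite values, we extract a further subsequence along which the functions $\zeta_j$ and the variables $h_j$, $d$, $g_{jk}$, $r_{jk}(L)$, $G_{jk}(iL)$ converge jointly in law. By Skorokhod's representation we may suppose that the convergence is almost sure. The limits are denoted by the same letters. Equation~(\ref{minami}) shows that $d>0$ almost surely in the limit.

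\begin{lemma}\label{lem_limit}
The limiting variables have the following properties.
\begin{enumerate}
\item[(a)] As $L\to\infty$, $\zeta_j(t+iL)$ converges in probability, uniformly in $t\in\R$, to some $\zeta_j^\infty\in\Cp\cup\R\cup\{\infty\}$. If $\zeta_j^\infty\notin\Cp$, then almost surely $\zeta_j\equiv\zeta_j^\infty$.
\item[(b)] The numbers $\nu_j=\hat\rho(\zeta_j^\infty)$ satisfy $\E\nu_j=\nu$ and $\E[\nu_1\nu_2\nu_3]\geq\nu^3$.
\item[(c)] On the event $\nu_k>0$, $r_{jk}(L)\to0$ in probability as $L\to\infty$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) By the shift property, the law of $\omega_j$ is invariant under real translations of $z$. The value $\omega_j(t+iL)$ is the average of $\omega_j(\cdot+i)$ against a Poisson kernel of width $L-1$. By the mean ergodic theorem it converges in $L^2$, uniformly in $t$, to the conditional expectation of $\omega_j(i)$ given the invariant events. Where this conditional expectation has modulus one, it equals $\omega_j(i)$, and the maximum principle makes $\omega_j$ constant.

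(b) At finite $N$, put
\begin{equation}
\bar\nu_L=\frac1N\sum_x\hat\rho(\zeta_x(iL)),\qquad m_L=\frac1{\pi N}\sum_x\im G_{xx}(iL)=\frac1\pi\sum_n\frac{L}{e_n^2+L^2}.
\label{mL}
\end{equation}
Equation~(\ref{average}) gives $\E\bar\nu_L=\E m_L\to\nu$. Moreover $\E\prod_j\hat\rho(\zeta_j(iL))=\E\bar\nu_L^3+O(1/N)$. Apply Jensen's inequality, then let $N\to\infty$ and $L\to\infty$.

(c) At finite $N$ and $z=iL$, let $h_k$ vary. Then $G_{kk}$ moves on a circle of diameter $1/\im\zeta_k$. By Eq.~(\ref{rankone}), $G_{jj}$ moves on a circle whose diameter $|G_{jk}|^2/\im G_{kk}$ does not depend on $h_k$. So $1/r_{jk}$ varies by at most one, and any two values $r,r'$ of $r_{jk}$ satisfy $r'\geq r/(1+r)$. Resampling $h_k$ and using Eqs.~(\ref{average}) and (\ref{ward}), we get
\begin{equation}
\pi\,\E\Big[\hat\rho(\zeta_k(iL))\frac{r_{jk}(L)}{1+r_{jk}(L)}\Big]\leq\E\big[r_{jk}(L)\im G_{kk}(iL)\big]\leq\frac{N}{(N-1)L}.
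\label{decouple}
\end{equation}
Let $N\to\infty$ and use (a).
\end{pf}

\subsection{Decoupling of the sites}

When the $r_{jk}$ are small, the matrix $F$ is nearly diagonal.

\begin{lemma}\label{lem_decouple}
At finite $N$, let $S$ be a set of two or three sites with all $r_{jk}(L)\leq\epsilon^2\leq10^{-2}$. At $z=iL$, put $\Gamma=\diag(\im\zeta_j)$. Then
\begin{equation}
\big\|\Gamma^{-1/2}\big(F-\diag(\zeta_j)\big)\Gamma^{-1/2}\big\|\leq\tfrac52\epsilon .
\label{neardiag}
\end{equation}
Any change of the on-site energies in $S$ moves $\zeta_j$ by at most $4\epsilon\im\zeta_j$.
\end{lemma}

\begin{pf}
Let $\Lambda$ be the diagonal part of $G_{SS}$, so that $\|\Gamma\Lambda\|\leq1$. Write $G_{SS}=\Lambda+\Lambda\Gamma^{1/2}O\Gamma^{1/2}\Lambda$. The matrix $O$ has zero diagonal and $|O_{jk}|^2=r_{jk}$, so $\|O\|\leq2\epsilon$. Equation~(\ref{neardiag}) follows from
\begin{equation}
F-\diag(\zeta_j)=\Lambda^{-1}-G_{SS}^{-1}=\Gamma^{1/2}(1+O\Gamma\Lambda)^{-1}O\,\Gamma^{1/2}.
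\end{equation}
In particular $\im F\geq\frac34\Gamma$. With $T=S\setminus\{j\}$, the modified self-energy is $F_{jj}+F_{jT}(h'_T-F_{TT})^{-1}F_{Tj}$. Its distance to $\zeta_j$ is at most $[\frac52\epsilon+\frac43(\frac52\epsilon)^2]\im\zeta_j\leq4\epsilon\im\zeta_j$.
\end{pf}

\subsection{Regular triples}

For an integer $K\geq1$, define at finite $N$ and in the limit the events
\begin{equation}
\mathcal G_K=\Big\{d>\frac1K,\ \ r(K)<10^{-2},\ \ \max_j|\zeta_j(i)|<K\Big\},\qquad\mathcal G'_K=\mathcal G_K\cap\Big\{\min_{j\neq k}g_{jk}>\frac1K\Big\}.
\end{equation}
The conditions are open, so if one of these events holds in the limit, it holds for all large $N$. In the limit, let $\mathcal E=\{\nu_1\nu_2\nu_3>0\}$. By Lemma~\ref{lem_limit}, $\mathcal G_K\subset\mathcal E$ up to a null set, and
\begin{equation}
\PP(\mathcal E\setminus\mathcal G_K)\to0\qquad(K\to\infty).
\label{exhaust}
\end{equation}

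In the rest of this section and in Section~\ref{sec_repulsion}, constants may depend on $K$ and $\rho$, but not on $N$ or $\ell$. We take $\ell$ small in terms of these constants.

At finite $N$, put $\gamma=\diag(\gamma_j)$ and
\begin{equation}
h'_j=\re\zeta_j(i)+\gamma_j\tau_j,\qquad M(e)=\gamma^{-1/2}\big(h'_S-F(e)\big)\gamma^{-1/2},\qquad M=M(0).
\end{equation}
The off-diagonal entries of $M$ have modulus $g_{jk}$. We claim that on $\mathcal G_K$, for $|e|\leq1/(2K)$,
\begin{equation}
M=\diag(\tau_j)+O(1),\qquad-M'(e)=B+O(|e|),\qquad c\leq B\leq C,
\label{linear}
\end{equation}
where $B=-M'(0)$. Indeed, since all $|\mu_k|>1/K$, a term by term comparison in Eq.~(\ref{schur}) gives
\begin{equation}
\frac1K\im F(iK)\leq F'(0)\leq\frac{1+K^4}{K}\im F(iK),\qquad\pm\big(F(0)-\re F(iK)\big)\leq K^2\im F(iK),
\end{equation}
as well as $\pm(F'(e)-F'(0))\leq C|e|F'(0)$. Equation~(\ref{neardiag}) compares $F(iK)$ with $\diag(\zeta_j(iK))$. By the Schwarz--Pick lemma, $\im\zeta_j(iK)\geq c\gamma_j$ and $|\zeta_j(iK)-\zeta_j(i)|\leq C\gamma_j$. This proves the claim.

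The $\gamma_j$ may tend to zero with $N$, as happens for localized or multifractal states. The bounds (\ref{linear}) are not affected.

\subsection{Perturbation theory around a level crossing}

\begin{lemma}\label{lem_local}
On $\mathcal G_K$, suppose that $M=M_0+Z$, where $M_0$ is symmetric of rank one, $\|M_0\|\geq c$ and $\|Z\|\leq C\ell$. Let $f,f'$ be a $B$-orthonormal basis of $\ker M_0$, and let $\hat Z$ be the $2\times2$ matrix of the quadratic form $Z$ in this basis. Then, in the modified sample,
\begin{equation}
\|\hat Z\|\leq\ell/2-C'\ell^2\ \Longrightarrow\ \A\ \Longrightarrow\ \|\hat Z\|\leq\ell/2+C'\ell^2 .
\label{sandwich}
\end{equation}
On $\A$ one has $N\sqrt{\gamma_j\gamma_k}\,|D_{jk}|=|f_jf'_k-f_kf'_j|+O(\ell)$.
\end{lemma}

\begin{pf}
The matrix $M(e)=M_0+Z-eB+O(\ell^2)$ is strictly decreasing on $|e|\leq\ell/2$. So the number of levels in the window is given by the change of its inertia between the two endpoints. Along the range of $M_0$, its quadratic form has a fixed sign and modulus at least $c/2$. The entries that couple this direction to $\ker M_0$ are $O(\ell)$. The Schur complement on $\ker M_0$ is therefore $\hat Z-e+O(\ell^2)$, which gives Eq.~(\ref{sandwich}).

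On $\A$, put $v_j=\sqrt{N\gamma_j}\,\phi(x_j)$ and $v'_j=\sqrt{N\gamma_j}\,\phi'(x_j)$ for the two eigenstates. By Eqs.~(\ref{scalar}) and (\ref{linear}),
\begin{equation}
v,v'\text{ are $B$-orthonormal up to }O(\ell),\qquad\|Mv\|+\|Mv'\|=O(\ell).
\label{vv}
\end{equation}
Hence $v,v'$ lie within $O(\ell)$ of a $B$-orthonormal basis of $\ker M_0$. This gives the formula for $D_{jk}$.
\end{pf}

\begin{lemma}\label{lem_volume}
On $\mathcal G'_K$, the measure $\sigma$ is supported in the box $|h'_j-\re\zeta_j(i)|\leq C\gamma_j$, and
\begin{equation}
\sigma(\R^3)=\frac\pi6\ell^3\,(1+O(\ell)).
\end{equation}
\end{lemma}

\begin{pf}
The off-diagonal entries of $M$ do not depend on $\tau$, and their moduli lie between positive constants. There is exactly one symmetric matrix $M_0$ of rank one with these off-diagonal entries. Its diagonal is
\begin{equation}
(M_0)_{jj}=\frac{M_{jk}M_{jl}}{M_{kl}},\qquad\{j,k,l\}=\{1,2,3\}.
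\label{crossing}
\end{equation}
These numbers are real, so $M=M_0$ at a bounded real point $\tau=\tau^*$. This is the step that fails for complex hopping.

Equation~(\ref{vv}) holds whenever $\A$ occurs. It shows that $M$ is then within $O(\ell)$ of a symmetric matrix of rank at most one. Applying Eq.~(\ref{crossing}) to that matrix gives $|\tau-\tau^*|\leq C\ell$. This proves the statement on the support, and Lemma~\ref{lem_local} applies with $Z=\diag(\tau-\tau^*)$.

By Eq.~(\ref{vandermonde}), the affine map $\tau\mapsto(\hat Z_{11},\hat Z_{22},\hat Z_{12})$ has Jacobian $J=\prod_{j<k}|f_jf'_k-f_kf'_j|$. The three factors are the moduli of the components of $f\times f'$. This vector spans the range of $M_0$ and has norm of order one, so each factor lies between positive constants. In particular $\|\hat Z\|\leq\ell$ implies $\|Z\|\leq C\ell$. By Lemma~\ref{lem_local},
\begin{equation}
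d\sigma=(1+O(\ell))\,1_{\A}\,J\,d\tau=(1+O(\ell))\,1_{\A}\,d\hat Z_{11}d\hat Z_{22}d\hat Z_{12}.
\end{equation}
Write $\hat Z_{11}=t+\xi$, $\hat Z_{22}=t-\xi$ and $\hat Z_{12}=\eta$. The set $\|\hat Z\|\leq\ell/2$ is the double cone $|t|+\sqrt{\xi^2+\eta^2}\leq\ell/2$. Its volume in the variables $\hat Z$ is $2\cdot\frac{2\pi}3(\ell/2)^3=\pi\ell^3/6$. Equation~(\ref{sandwich}) concludes the proof.
\end{pf}

\subsection{Equidistribution of the eigenstates}

We need to remove the factors $\rho(h'_j)$ from Eq.~(\ref{resample}) without knowing where the crossing lies in the box. We shall use weights proportional to $1/\rho$. The next lemma, proved in Appendix~\ref{app_equi}, shows that suitably normalized weights do not change the norm of the eigenstates.

\begin{lemma}\label{lem_equi}
Let $\varphi(h,\zeta)$ be real, bounded and uniformly continuous on $\R\times\Cp$, and zero for $\zeta$ outside a compact subset of $\Cp$. Suppose that
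\begin{equation}
\int\frac{\varphi(h,\zeta)}{|h-\zeta|^2}\,\rho(h)\,dh=0\qquad\text{for all }\zeta\in\Cp .
\label{centered}
\end{equation}
Then
\begin{equation}
\lim_{L\to\infty}\limsup_N\ \E\sum_{|e_n|\leq1}\Big(\sum_x\varphi\big(h_x,\zeta_x(iL)\big)\,\phi_n(x)^2\Big)^2=0 .
\end{equation}
\end{lemma}

\section{Level repulsion in the thermodynamic limit}
\label{sec_repulsion}

There are two cases, according to whether or not a limiting coupling $g_{jk}$ vanishes with positive probability on $\mathcal E$.

\subsection{Analysis when a coupling can vanish}
\label{sec_vanish}

Suppose that $\PP(\mathcal E,\,g_{12}=0)>0$. We show that there is no repulsion:
\begin{equation}
p(s)\geq c\,s^2\qquad\text{for small }s.
\label{norepulsion}
\end{equation}
This implies Eq.~(\ref{goebound}) and the lower bound in Eq.~(\ref{twosided}).

By Eq.~(\ref{exhaust}), we can fix $K$ with $\PP(\mathcal G_K,\,g_{12}=0)>0$. Work at finite $N$ on the event $\mathcal G_K\cap\{g_{12}<\ell^2\}$. Since $|\zeta_3(i)|<K$, there is a number $R=R(K,\ell)$ such that $h'_3>R$ implies $M_{33}>\ell^{-2}$. For such $h'_3$, take $(M_0)_{jk}=M_{j3}M_{3k}/M_{33}$. Then
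\begin{equation}
Z=M-M_0=\diag(M_{11},M_{22},0)+O(\ell^2),
\end{equation}
and $\ker M_0$ is within $O(\ell^2)$ of the plane of the first two coordinates.

Restrict $(\tau_1,\tau_2)$ to the square $|M_{11}|,|M_{22}|\leq c\ell$, with $c$ small. By Lemma~\ref{lem_local}, $\A$ occurs and $N^2\gamma_1\gamma_2D_{12}^2$ is bounded below. Moreover $h'_1$ and $h'_2$ are bounded, so their densities are bounded below. Integrating over $h'$ gives
\begin{equation}
N^2\,\E\big[1_{\A}D_{12}^2\,1_{h_3>R}\big]\geq c\,\ell^2\,\PP(h_3>R)\,\PP(\mathcal G_K,\,g_{12}<\ell^2).
\end{equation}
By $\sum_{x,y}D_{xy}^2=2$ and the law of large numbers for the variables $1_{h_x>R}$, the left side equals $2\PP(\A)\PP(h_3>R)+o(1)$. The factor $\PP(h_3>R)$ is positive and cancels. Letting $N\to\infty$ gives Eq.~(\ref{norepulsion}).

\subsection{Analysis when the couplings do not vanish}

Suppose now that all $g_{jk}>0$ almost surely on $\mathcal E$. Then
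\begin{equation}
\PP(\mathcal E\setminus\mathcal G'_K)\to0\qquad(K\to\infty).
\label{exhaust2}
\end{equation}
We have $\PP(\mathcal E)>0$ by Lemma~\ref{lem_limit}(b). On $\mathcal G'_K$ the support of $\sigma$ is bounded, so the densities $\rho(h'_j)$ are bounded below on it. Lemma~\ref{lem_volume} and Eq.~(\ref{resample}) with $w=1$ give $p(s)\overline\Omega(s)\geq cs^3$. This completes the proof of Eq.~(\ref{twosided}).

To obtain the sharp constant, choose continuous compactly supported cutoffs $\chi_R:\Cp\to[0,1]$ and $\theta_R:\R\to[0,1]$. We take $\chi_R=1$ on $\{|\zeta|\leq R,\ \im\zeta\geq1/R\}$ and $\theta_R=1$ on $[-R,R]$. With $\hat\theta_R$ the harmonic extension of $\theta_R$, set
\begin{equation}
w^R(h,\zeta)=1-\chi_R(\zeta)+\chi_R(\zeta)\,\frac{\hat\rho(\zeta)\,\theta_R(h)}{\hat\theta_R(\zeta)\,\rho(h)},\qquad w_x=w^R\big(h_x,\zeta_x(iL)\big).
\end{equation}
For real $\zeta$ we put $w^R=1$. The function $\varphi=w^R-1$ satisfies the hypotheses of Lemma~\ref{lem_equi}. So on $\A$ the bounded variable $\sum_xw_x|u_x|^2$ tends to $2$ in probability, when $N\to\infty$ and then $L\to\infty$. Lemma~\ref{lem_area} yields
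\begin{equation}
\limsup_{L\to\infty}\limsup_N\E[\Omega^w1_{\A}]\leq\frac6\pi\,p(s).
\label{upperw}
\end{equation}

In the other direction, on $\mathcal G'_K\cap\{r(L)<10^{-2}\}$, Lemmas~\ref{lem_decouple} and \ref{lem_volume} give
\begin{equation}
\int\prod_jw_j\,\rho(h'_j)\,d\sigma\geq\frac\pi6\ell^3(1-C\ell)\,W_1W_2W_3 ,
\label{lowerw}
\end{equation}
where $C$ does not depend on $L$ or $R$, and
\begin{equation}
W_j=\min\Big\{w^R(h,\zeta)\rho(h):\ |h-\re\zeta_j(i)|\leq C\gamma_j,\ \ |\zeta-\zeta_j(iL)|\leq4\sqrt{r(L)}\,\im\zeta_j(iL)\Big\}.
\end{equation}
This minimum is continuous in the variables on which it depends. Let $N\to\infty$ and then $L\to\infty$. By Lemma~\ref{lem_limit}, the range of $\zeta$ shrinks in probability to the point $\zeta_j^\infty$. There are two possibilities.
\begin{itemize}
\item If $\zeta_j^\infty\in\Cp$, then for large $R$ both cutoffs equal one, and $W_j=\nu_j/\hat\theta_R(\zeta_j^\infty)\geq\nu_j$.
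\item If $\zeta_j^\infty\in\R$, then $\zeta_j(i)=\zeta_j^\infty$ and $\gamma_j=0$. So $h=\zeta_j^\infty$, and $W_j=\rho(\zeta_j^\infty)=\nu_j$.
\end{itemize}
Combine Eqs.~(\ref{resample}), (\ref{upperw}) and (\ref{lowerw}), and apply Fatou's lemma in $N$, then in $L$, then in $R$. The result is
\begin{equation}
\frac6\pi\,p(s)\geq\frac\pi6\ell^3(1-C\ell)\ \E\big[1_{\mathcal G'_K}\nu_1\nu_2\nu_3\big].
\end{equation}
Divide by $s^3=\nu^3\ell^3$, let $\ell\to0$, and then let $K\to\infty$. Equation~(\ref{exhaust2}) and Lemma~\ref{lem_limit}(b) give Eq.~(\ref{goebound}). Theorem~\ref{thm_main} is proved.

\subsection{Analysis for sparse eigenstates}

We now prove Theorem~\ref{thm_sum}. Hypothesis (i) excludes the case of Section~\ref{sec_vanish}, so Eq.~(\ref{exhaust2}) holds.

{\it The self-energies are real or infinite.} Split the sum
\begin{equation}
\im G_{11}(i)=\sum_n\frac{N\phi_n(x_1)^2}{1+e_n^2}
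\end{equation}
at $|e_n|=T$. The outer part has mean $O(1/T)$ by Eq.~(\ref{minami}). The square root of the inner part is at most $\sum_{|e_n|\leq T}\sqrt N|\phi_n(x_1)|$, whose mean tends to zero by (ii) and the shift property. Thus $\im G_{11}(i)\to0$ in probability. In the limit, each $\zeta_j$ is therefore a constant in $\R\cup\{\infty\}$.

{\it The local densities factorize.} The variable $m_L$ of Eq.~(\ref{mL}) can be written
\begin{equation}
m_L=\int_0^\infty\frac{\mathcal N(2tL)}{2tL}\,\frac{4t^2\,dt}{\pi(1+t^2)^2}.
\end{equation}
By (iii) and dominated convergence, $\E|m_L-\nu|\to0$ when $N\to\infty$ and then $L\to\infty$.

At finite $N$, put $n_j=\hat\rho(\zeta_j(iL))$. For $j=1,2$, let $n_j^0$ be its value when $h_3$ is set to zero. Equation~(\ref{average}) gives $\pi\E[n_1^0n_2^0n_3]=\E[n_1^0n_2^0\im G_{33}(iL)]$. By Lemma~\ref{lem_decouple} and Harnack's inequality, $|n_j-n_j^0|\leq C\min(1,\sqrt{r_{j3}(L)})$. By Eq.~(\ref{decouple}) and the Cauchy--Schwarz inequality, removing the superscripts costs $O(L^{-1/2})$ on each side. Averaging over $x_3$, we obtain
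\begin{equation}
\E[n_1n_2n_3]=\E[n_1n_2\,m_L]+O(L^{-1/2})+O(1/N).
\end{equation}
Hence $\E[\nu_1\nu_2\nu_3]=\nu\,\E[\nu_1\nu_2]$. The same argument with two sites gives $\E[\nu_1\nu_2]=\nu^2$, so
\begin{equation}
\E[\nu_1\nu_2\nu_3]=\nu^3 .
\label{factor}
\end{equation}

{\it Contribution of the regular triples.} Put $I=\int\prod_j\rho(h'_j)\,d\sigma$. By Eq.~(\ref{sigma}) we always have $I\leq\frac\pi2\rho_\infty^3\ell^3$. When $\mathcal G'_K$ holds in the limit, the support of $\sigma$ shrinks to the real point $(\zeta_1^\infty,\zeta_2^\infty,\zeta_3^\infty)$. Every limit point of $I$ is then of the form
\begin{equation}
\frac\pi6\ell^3(1+O(\ell))\,\nu_1\nu_2\nu_3 .
\label{Ilimit}
\end{equation}
With Eqs.~(\ref{resample}), (\ref{exhaust2}) and (\ref{factor}), this gives the lower bound in Eq.~(\ref{sumrule}).

{\it Contribution of the other triples.} For the upper bound, discard from the sum (\ref{omega}) the sites with $N|u_x|^2\leq\epsilon$. Each term is at most $|u_{x_1}|^2|u_{x_2}|^2|u_{x_3}|^2$, so this lowers $\Omega$ by at most $12\epsilon$. Let $I^\epsilon\leq I$ be the corresponding integral.

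Outside $\mathcal E$, the set $T=\{k\in S:\zeta_k\equiv\infty\}$ is not empty. Put $U=S\setminus T$. By Lemma~\ref{lem_limit}(c), except on an event whose probability tends to zero as $K\to\infty$, the limiting variables satisfy $r_{jk}(K)<10^{-2}$ for all $j\in U$ and $k\neq j$. We claim that $I^\epsilon\to0$ in this situation.

Take $z=iK$. For $k\in T$ we have $G_{kk}\to0$. Any diagonal resolvent entry exceeds $t$ in modulus with probability at most $2\rho_\infty/t$. So the identity $G_{jk}^2=G_{kk}(G_{jj}-G_{jj}^{(k)})$ shows that $G_{jk}\to0$ as well. Thus $G_{TT}\to0$.

Adding a real diagonal matrix $\Delta$ on $U$ changes $G_{TT}$ by $-G_{TU}(\Delta^{-1}+G_{UU})^{-1}G_{UT}$. Since $\im G_{UU}$ is at least half its diagonal part, the norm of this change is at most
\begin{equation}
\big\|(\im G_{UU})^{-1/2}G_{UT}\big\|^2\leq2\sum_{j\in U,\,k\in T}r_{jk}(K)\,\im G_{kk}\longrightarrow0 ,
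\end{equation}
uniformly in $\Delta$. A further bounded change $\Delta'$ on $T$ replaces $G_{TT}$ by $(1+G_{TT}\Delta')^{-1}G_{TT}$, which still tends to zero. On $\A$ we have $N|u_k|^2\leq2K\im G_{kk}(iK)$. So the integrand of $I^\epsilon$ eventually vanishes on any given compact set of values of $h'$. Since $\rho$ vanishes at infinity and $\sigma$ has bounded mass, the claim follows.

Now let $N\to\infty$ and then $\epsilon\to0$. By Eqs.~(\ref{factor}) and (\ref{Ilimit}),
\begin{equation}
p(s)\overline\Omega(s)\leq\frac\pi6\ell^3(1+C\ell)\,\nu^3+\frac\pi2\rho_\infty^3\ell^3\,\delta_K ,
\end{equation}
where $\delta_K$ is the total probability of the exceptional events. It does not depend on $\ell$ and tends to zero as $K\to\infty$. Letting $\ell\to0$ and then $K\to\infty$ proves Theorem~\ref{thm_sum}.

\section{Application to critical random matrix ensembles}
\label{sec_critical}

The matrices of Theorem~\ref{thm_critical} are of the form (\ref{H}), with Gaussian $h_x$ of variance $W^2$. By Theorem~\ref{thm_main}, it is enough to prove that $\PP(\mathcal N(\ell)\geq2)\leq C\ell^3$ uniformly in $N$.

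\subsection{Conditioning on the distant levels}

Order the levels so that $|e_1|\leq|e_2|\leq\dots$, and put $R_k^{-2}=1+\sum_{j>k}e_j^{-2}$. For $k=2$ or $3$, condition on the data $\mathcal F_k=(e_j,\phi_j)_{j>k}$. Let $X$ be the $k\times k$ matrix of $N(H-E)$ in an $\mathcal F_k$-measurable orthonormal basis of the remaining subspace. By Weyl's integration formula, the conditional density of $X$ is proportional to
\begin{equation}
1_{\|X\|<|e_{k+1}|}\ e^{-q(X)}\prod_{j>k}\det(1-X/e_j),
\end{equation}
where the quadratic polynomial $q$ comes from the Gaussian weight. The lower bounds on the variances show that the quadratic part of $q$ lies between $0$ and $C\|X\|^2$.

On the ball $\|X\|\leq R_k/2$, the density is therefore proportional to $e^{\lambda(X)+O(1)}$ for some linear form $\lambda$. The mean of $e^{\lambda}$ over a centered ball equals the mean of $\cosh\lambda$, which increases with the radius. Hence
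\begin{equation}
\PP\big(|e_k|\leq t\mid\mathcal F_k\big)\leq C\,(t/R_k)^{k(k+1)/2}\qquad(t>0).
\label{conditional}
\end{equation}

\subsection{Averaging over the distant levels}

With $k=2$, Eq.~(\ref{conditional}) gives $\PP(\mathcal N(\ell)\geq2)\leq C\ell^3\,\E R_2^{-3}$. With $k=3$, it gives $\E|e_3|^{-3}\leq C\,\E R_3^{-3}$, and so $\E R_2^{-3}\leq C\,\E R_3^{-3}$.

For $j\geq4$, Eq.~(\ref{minami}) gives $\PP(|e_j|\leq t)\leq(Ct/j)^j$, and therefore $\E|e_j|^{-3}\leq Cj^{-3}$. By Minkowski's inequality, the $L^{3/2}$ norm of $R_3^{-2}$ is at most $1+C\sum_{j\geq4}j^{-2}$. So $\E R_3^{-3}$ is bounded, and Theorem~\ref{thm_critical} is proved.

\section{Conclusion}
\label{sec_conclusion}

For real Anderson models with smooth unbounded disorder of fixed strength, at any energy of positive density, the level repulsion is at most that of the GOE. Two facts explain this. Three coupled sites can always be tuned to exactly one level crossing, so the number of close pairs of levels, weighted by their overlap, has a universal value. And this overlap is largest when the two eigenstates are isotropic, as they are in the GOE.

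We have not proved that the levels repel at the mobility edge of a lattice model, nor that hypotheses (ii) and (iii) hold there. We have also not excluded fractional exponents in general. Theorem~\ref{thm_main} shows that an exponent $0<\beta<1$ requires the overlap of nearly degenerate eigenstates to vanish like $s^{1-\beta}$. The relation $\kappa\overline\Omega_0=\pi$ has no adjustable parameter and can be tested numerically at the three-dimensional transition.

The random-field spin chains considered in \cite{monthus} are not covered, because each field multiplies an operator of large rank. Whether the GOE is extremal for them is an open question.

\appendix

\section{Mean area of an inscribed triangle}
\label{app_area}

We prove Lemma~\ref{lem_area} by adapting Hurwitz's Fourier proof of the isoperimetric inequality \cite{hurwitz}. Let $\alpha_x$ be the polar angle of $u_x$, so that $|D_{xy}|=|u_x||u_y||\sin(\alpha_x-\alpha_y)|$. The triangle with vertices $e^{2i\alpha_{x_1}},e^{2i\alpha_{x_2}},e^{2i\alpha_{x_3}}$ has area equal to twice the modulus of the product of the three sines. Therefore
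\begin{equation}
\Omega^w=\frac12\Big(\sum_xw_x|u_x|^2\Big)^3\,\overline A,
\end{equation}
where $\overline A$ is the mean area when the three vertices are drawn independently with probabilities proportional to $w_x|u_x|^2$.

Represent this law by a $1$-periodic map $t\mapsto\xi(t)$ to the unit circle that goes once around counterclockwise, with $t$ uniform on $[0,1)$. For $t_1<t_2<t_3$, the area is $\frac12\im(\bar\xi_1\xi_2+\bar\xi_2\xi_3-\bar\xi_1\xi_3)$. Integrating out the free variable in each term gives
\begin{equation}
\overline A=3\int_{t<t'}\big(1-2(t'-t)\big)\im\big[\bar\xi(t)\xi(t')\big]dt\,dt'=\frac32\int_0^1\!\!\int_0^1(1-2u)\im\big[\bar\xi(t)\xi(t+u)\big]dt\,du .
\end{equation}
Expand $\xi(t)=\sum_kc_ke^{2\pi ikt}$, with $\sum_k|c_k|^2=1$. Since $\int_0^1(1-2u)\sin(2\pi ku)\,du=1/(\pi k)$ for $k\neq0$,
\begin{equation}
\overline A=\frac3{2\pi}\sum_{k\neq0}\frac{|c_k|^2}{k}\leq\frac3{2\pi}.
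\end{equation}
This proves the lemma. Equality corresponds to the uniform law on the circle.

\section{Proof of the equidistribution lemma}
\label{app_equi}

\subsection{Changing the spectral parameter}

Put $\varphi_x(z)=\varphi(h_x,\zeta_x(z))$ and
\begin{equation}
V(t,z)=\E\sum_{|e_n-t|\leq1}\Big(\sum_x\varphi_x(z)\phi_n(x)^2\Big)^2 .
\end{equation}
We must show that $V(0,iL)\to0$ when $N\to\infty$ and then $L\to\infty$.

Fix an integer $K$ and a real number $t$. In this appendix, constants do not depend on $K$. The symbol $o(1)$ denotes an error that is bounded uniformly in $t,L,N$ at fixed $K$, and that vanishes in the above double limit at fixed $t,K$.

The variable $\delta_x(z,z')=\sup_h|\varphi(h,\zeta_x(z))-\varphi(h,\zeta_x(z'))|$ does not depend on $h_x$. By Eq.~(\ref{average}) and Lemma~\ref{lem_limit}(a), there are numbers $\epsilon_K\to0$ such that, for any $z''\in\Cp$,
\begin{equation}
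\limsup_N\frac1N\sum_x\E\big[\delta_x(z,z')\im G_{xx}(z'')\big]\leq\epsilon_K\qquad\text{if }\im z,\ \im z'\geq K .
\label{change}
\end{equation}
Since $\sum_{|e_n-t|\leq1}\phi_n(x)^2\leq\frac2N\im G_{xx}(t+i)$, this bound with $L$ in place of $K$ gives $V(t,iL)=V(t,t+iL)+o(1)$. The shift property then yields
\begin{equation}
V(t,iL)=V(0,iL)+o(1).
\label{Vshift}
\end{equation}

\subsection{Reduction to two resolvents}

Put $z=t+iK$ and $\Phi=\diag(\varphi_x(iL))$, and consider
\begin{equation}
\Theta=\frac K{N^2}\,\E\sum_{x,y}\varphi_x(iL)\varphi_y(iL)\big(\im G_{xy}(z)\big)^2=K\,\E\sum_{n,m}\frac{K^2\,\langle\phi_n,\Phi\phi_m\rangle^2}{|e_n-z|^2|e_m-z|^2}.
\end{equation}
Keep only the terms with $n=m$ and $|e_n-t|\leq K$, and split this range into $K$ intervals of length two. By Eq.~(\ref{Vshift}),
\begin{equation}
\Theta\geq\tfrac14V(0,iL)+o(1).
\label{Thetalow}
\end{equation}

We now make two replacements in the first expression for $\Theta$.

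First replace $\varphi_x(iL)$ by $\varphi_x(z)$. By Eqs.~(\ref{ward}) and (\ref{change}), the cost is at most $C\epsilon_K+o(1)$. When $\varphi_x(z)\neq0$ we have $\im G_{xx}(z)\leq C$, and the positivity of $\im G$ gives $(\im G_{xy}(z))^2\leq C\im G_{yy}(z)$. In particular the terms $x=y$ contribute $O(K/N)$, and we drop them.

Next replace $\varphi_y(iL)$ by its value $\varphi_y^x$ at $h_x=0$. Let $\eta_{xy}$ be the supremum over $h_y$ of the modulus of the change. By Lemma~\ref{lem_decouple}, $\eta_{xy}\leq\psi(r_{xy}(L))$ for a bounded continuous function $\psi$ on $[0,\infty]$ with $\psi(0)=0$. Since $\eta_{xy}$ does not depend on $h_y$, Eq.~(\ref{average}) bounds the cost by
\begin{equation}
CK\,\E\big[\psi(r_{12}(L))\,\hat\rho(\zeta_2(z))\big]=o(1).
\end{equation}
Indeed, by Lemma~\ref{lem_limit}, in the limit either $\zeta_2\equiv\infty$ and the second factor vanishes, or $\nu_2>0$ and $r_{12}(L)\to0$ in probability. We have obtained
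\begin{equation}
\Theta\leq\frac K{2N^2}\sum_{x\neq y}\E\Big[\varphi_x(z)\,\varphi_y^x\,\big(|G_{xy}(z)|^2-\re G_{xy}(z)^2\big)\Big]+C\epsilon_K+o(1).
\end{equation}

\subsection{Cancellation of the two terms}

As a function of $h_x$, $|G_{xy}(z)|^2$ is proportional to $|h_x-\zeta_x(z)|^{-2}$, while $\varphi_y^x$ is constant. So the term with $|G_{xy}|^2$ vanishes exactly, by Eq.~(\ref{centered}).

In the other term we undo the first replacement, at the same cost. With Eq.~(\ref{Thetalow}), this gives
\begin{equation}
\tfrac14V(0,iL)\leq-\frac K2\re f(t+iK)+C\epsilon_K+o(1),\qquad f(z)=\frac1{N^2}\sum_{x\neq y}\E\big[\varphi_x(iL)\,\varphi_y^x\,G_{xy}(z)^2\big].
\end{equation}
The function $f$ is holomorphic, and $|f(z)|\leq C/\im z$ by Eqs.~(\ref{ward}) and (\ref{average}). Average the inequality over $t$ with the Poisson kernel of width $K^2$. This replaces $f(t+iK)$ by $f(iK+iK^2)=O(K^{-2})$, and the errors remain $o(1)$ by dominated convergence. Hence
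\begin{equation}
\limsup_{L\to\infty}\limsup_NV(0,iL)\leq C\,(K^{-1}+\epsilon_K).
\end{equation}
Letting $K\to\infty$ proves Lemma~\ref{lem_equi}.

\end{document}
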